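\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\HS}{\mathcal{H}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\SpD}{\mathcal{D}}
\newcommand{\SpLD}{\mathcal{D}^L}
\newcommand{\SpNLD}{\mathcal{D}_N^L}
\newcommand{\ls}{\log^{*}}
\DeclareMathOperator{\hull}{hull}
\DeclareMathOperator{\sep}{sep}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defin}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\title{On the Iterated-Logarithmic Cost of Embedding\\ Bounded Persistence Diagrams into Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Persistence diagrams usually enter machine learning through feature maps into Hilbert spaces.
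Such a map should be {\em stable}, that is, $1$-Lipschitz for the bottleneck distance, and it should keep distant diagrams apart.
The known guarantees of the second kind decay polynomially or exponentially with the number of points.
In this article, we determine the best possible guarantee up to absolute constants.
For diagrams with at most $N$ points in $[-L,L]^2$, the largest separation that a stable feature map can give to all pairs at distance at least $t\le L/4$ has order
\[
\frac{t}{\sqrt n\;2^{\ls(N/n)}},\qquad n=\min\{N,(L/t)^2\},
\]
where $\ls$ is the iterated logarithm. At a fixed resolution, the cost of cardinality is therefore unbounded, but it grows only like $2^{\ls N}$.
An explicit kernel, which depends on neither $N$ nor $L$, attains this bound after rescaling.
We also find the optimal constant in a H\"older lower bound of every exponent $\alpha>1$, with a phase transition at $\alpha=2$.
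Finally, we show that $(\log N)^{1+o(1)}$ coordinates are necessary and sufficient for the optimal order of separation at a fixed resolution.
\end{abstract}

\section{Introduction}

Topological Data Analysis summarizes a function or a point cloud by its {\em persistence diagram}, a finite multiset of points in the plane with one point per topological feature.
The main justification for this descriptor is the stability theorem~\cite{CEH07}: a perturbation of size $\varepsilon$ in the supremum norm moves the diagram by at most $\varepsilon$ in the {\em bottleneck distance}, however many points the diagram has.
The last clause matters in applications. The range of the function is often known in advance, as for the grey levels of an image, while the number of features grows with the size of the data.

Most learning algorithms need a scalar product, so diagrams are first sent into a Hilbert space by a {\em feature map}.
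One would like this map to inherit bottleneck stability and to come with a lower bound, which certifies that different diagrams remain different.
Carri\`ere and Bauer~\cite{CB} raised the general question of which lower bounds are possible. They showed that the bi-Lipschitz constants of several standard feature maps degenerate as the diagrams grow, and that no bi-Lipschitz map into $\R^k$ exists at all.
To our knowledge, every lower bound proved since then for a bottleneck-stable map decays at least polynomially in the cardinality $N$, even for diagrams that lie in a fixed square and are a fixed distance apart.
We show that almost all of this loss can be avoided, and we identify the part that cannot.

\paragraph*{Contributions.}
Let $\SpNLD$ be the space of diagrams with at most $N$ points in $[-L,L]^2$, with the bottleneck distance $d_\infty$. We prove the following.

\begin{itemize}
\item For all $N\ge1$ and $0<t\le L/4$, the best separation that a stable feature map on $\SpNLD$ can give to all pairs at distance at least $t$ is given by the formula in the abstract (Theorem~\ref{thm:main}). For $N\ge (L/t)^2$ it reads
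\[
\frac{t^2}{L}\,2^{-\ls(Nt^2/L^2)}.
\]
Recall that $\ls N\le5$ for all $N\le2^{65536}$. The factor $2^{-\ls}$ nevertheless tends to $0$, and the finite diagrams in a fixed square do not embed uniformly into a Hilbert space (Corollary~\ref{cor:uniform}).

\item For $L=1$, the best constant $A$ for which some feature map satisfies
\[
A\,d_\infty(D,D')^\alpha\le\|\Phi(D)-\Phi(D')\|\le d_\infty(D,D')
\]
has order $N^{\alpha/2-1}$ if $1<\alpha<2$, order $(\log N)^{-1/2}$ if $\alpha=2$, and order $2^{-\ls N}$ if $\alpha>2$ (Theorem~\ref{thm:holder}).

\item For fixed $L/t$, the optimal order of separation is attained in dimension $(\log N)^{1+o(1)}$, and this dimension is needed (Theorem~\ref{thm:dim}).
\end{itemize}

Our kernel is a mixture of Gaussian kernels. Each of them compares two histograms through the energy of an electrical flow on a grid, where the conductance of an edge reflects how many points nearby can relay a matching.
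These point counts may change enormously under a small perturbation. The iterated logarithm is the price of choosing them in a stable way.

\paragraph*{Related work.}
The usual feature maps include landscapes~\cite{Bub15}, sums of Gaussians~\cite{RHBK15,KFH} and persistence images~\cite{Adams17}.
Once normalized to be bottleneck stable, their separation is at most $t/\sqrt N$ (Remark~\ref{rem:usual}).
The Sliced Wasserstein distance~\cite{CCO17} has a lower bound that decays polynomially in $N$, and so does the bi-Lipschitz embedding of Bate and Garc\'ia Pulido~\cite{BG}.
The closest work is that of Mitra and Virk~\cite[Theorem~5.1]{MV24}. They study the same question on bounded domains and obtain separation of order $2^{-N}t$; the base of the exponential was improved in~\cite{MMV26}.
On the negative side, the space of all finite diagrams has no coarse embedding into a Hilbert space~\cite{BW20,MV21}. This statement concerns unbounded coordinates.

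Our one-dimensional tools come from differential privacy, where $\ls$ governs the problem of selecting an {\em interior point} of a data set~\cite{BNSV15}.
The recursion in Proposition~\ref{prop:selector} follows the private quasi-concave optimization of Beimel, Nissim and Stemmer~\cite{BNS13}.
Cohen, Lyu, Nelson, Sarl\'os and Stemmer~\cite{CLNSS23} found the rate $2^{\ls}$ for that problem, up to lower-order factors, and the idea of gaining a factor two with each exponential in Lemma~\ref{lem:halving} comes from their lower bound.
We need versions of these results that have no lower-order factors and apply to arbitrary Hilbert-valued maps, so we prove them in full.
A qualitative form of the obstruction is Kalton's theorem on interlacing graphs~\cite{Kal07}.
The passage to products through a Poincar\'e inequality in Proposition~\ref{prop:product} is in the spirit of~\cite{AJP10}.

\section{Background}

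\subsection{Persistence Diagrams}

A {\em persistence diagram} is a finite multiset in the half-plane $\{(x,y)\in\R^2:y>x\}$. Points are always counted with multiplicity, and distances in the plane are measured in the norm $\|\cdot\|_\infty$.
The {\em height} of $z=(x,y)$ is $h(z)=(y-x)/2$. It is a $1$-Lipschitz function on $\R^2$, equal on the half-plane to the distance to the diagonal.

\paragraph*{Notation.}
We write $\SpD$ for the set of all diagrams, $\SpLD$ for those contained in $[-L,L]^2$, and $\SpNLD$ for those in $\SpLD$ with at most $N$ points.
The number of points of $D$ at distance at most $r$ from $z$ is $\nu_D(z,r)$. We set $\N=\{0,1,\dots\}$ and $x_+=\max\{x,0\}$.
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive absolute constants, unless a subscript indicates a dependence.
Finally, let
\[
T_0=1,\qquad T_{s+1}=2^{T_s},\qquad \ls x=\min\{s\in\N:x\le T_s\}.
\]

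\paragraph*{Bottleneck distance.}
The distance $d_\infty(D,D')$ is the least $d\ge0$ for which there is a partial matching between $D$ and $D'$ such that matched points are at distance at most $d$ and unmatched points have height at most $d$.
The empty matching shows that $\SpLD$ has diameter at most $L$.

\subsection{Stable embeddings}

\begin{defin}
A map $\Phi$ from $\SpNLD$ into a Hilbert space is {\em stable} if it is $1$-Lipschitz for $d_\infty$. Its {\em separation} at scale $t$ is
\[
\sep_t(\Phi)=\inf\{\|\Phi(D)-\Phi(D')\|:d_\infty(D,D')\ge t\}.
\]
We let $\rho_N^L(t)$ be the supremum of $\sep_t(\Phi)$ over all stable maps.
\end{defin}

Since $d_\infty$ is the smallest of the diagram distances $d_p$, a stable map is $1$-Lipschitz for all of them.

\begin{rem}\label{rem:usual}
Let $D_k$ consist of $k$ copies of one point of height $t$, so that $D_0,\dots,D_N$ are at mutual distance $t$. For a stable map, the $N$ increments $\Phi(D_k)-\Phi(D_{k-1})$ add up to a vector of norm at most $t$.
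If $\Phi$ is a sum over the points of the diagram, the increments are equal, and $\sep_t(\Phi)\le t/N$.
If $\Phi$ is a landscape with arbitrary weights, they are orthogonal, and $\sep_t(\Phi)\le t/\sqrt N$.
\end{rem}

We shall build unit vectors by normalizing and by mixing. The next lemma controls both operations.

\begin{lem}\label{lem:hilbert}
\begin{enumerate}
\item[(a)] If $\|a\|,\|a'\|\ge r>0$ in a Hilbert space, then $\big\|a/\|a\|-a'/\|a'\|\big\|\le\|a-a'\|/r$.
\item[(b)] Let $u,u'\in\ell_2(I)$ be nonnegative unit vectors. Let $v_i$ and $v_i'$ be unit vectors of a Hilbert space $\HS_i$, given when $u_i>0$ and when $u_i'>0$ respectively. Then
\[
\|(u_iv_i)_i-(u_i'v_i')_i\|^2\le\|u-u'\|^2+\sup_{i:\,u_iu_i'>0}\|v_i-v_i'\|^2 .
\]
If $\HS_i=\ell_2(\N)$ for all $i$, the same bound holds for the {\em mixtures}, which are the unit vectors $x\mapsto(\sum_iu_i^2v_i(x)^2)^{1/2}$ and $x\mapsto(\sum_iu_i'^2v_i'(x)^2)^{1/2}$.
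\end{enumerate}
\end{lem}

\begin{proof}
For unit vectors $v,v'$ and scalars $\beta,\beta'$, one has $\|\beta v-\beta'v'\|^2=(\beta-\beta')^2+\beta\beta'\|v-v'\|^2$. This gives (a). It also gives the inequality in (b), since $\sum_iu_iu_i'\le1$.
Passing to mixtures does not increase the distance, by the triangle inequality in $\ell_2(I)$.
\end{proof}

\section{Mapping distributions into Hilbert spaces}

We first solve a one-dimensional problem, which is the source of the iterated logarithm.
Let $\PP$ be the set of finitely supported probability distributions on $\N$, and let $\PP_M$ consist of those supported in $\{0,\dots,M-1\}$. We use the {\em Kolmogorov distance}
\[
\kappa(p,q)=\max_x|p([0,x])-q([0,x])|,
\]
and we write $\hull(p)$ for the smallest interval containing the support of $p$.

\paragraph*{Selectors.}
Our feature map will have to choose, in a stable way, one value of a random point count.

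\begin{defin}
A {\em selector} assigns to each distribution $p$ a nonnegative unit vector $\psi(p)\in\ell_2(\N)$ supported in $[a/2,b]$, where $[a,b]=\hull(p)$. It is {\em interior} if $\psi(p)$ is always supported in $\hull(p)$.
\end{defin}

\begin{lem}\label{lem:dyadic}
There is a selector $\psi^\circ$ on $\PP$ such that, whenever $p$ and $q$ are supported in $[a,b]\subset[0,\infty)$,
\[
\|\psi^\circ(p)-\psi^\circ(q)\|^2\lesssim\Big(1+\log\frac{1+b}{1+a}\Big)\kappa(p,q)^2 .
\]
\end{lem}

\begin{proof}
Let $l_0=0$ and $l_s=2^{s-1}$ for $s\ge1$. Put the weight $\min\{p([0,l_{s+1})),\,p([l_s,\infty))\}$ on the integer $l_s$, and normalize in $\ell_2(\N)$.
This weight is positive only if the block $[l_s,l_{s+1})$ meets $\hull(p)$, so we obtain a selector.
Each weight is $1$-Lipschitz in $p$, and the block containing a median of $p$ has weight at least $1/2$.
The claim follows from Lemma~\ref{lem:hilbert}(a) by counting the blocks that meet $[a,b]$.
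\end{proof}

A recursion does much better on long intervals.

\begin{prop}\label{prop:selector}
There is an interior selector $\psi^*$ on $\PP$ such that, whenever $p$ and $q$ are supported in $[0,m]$,
\[
\|\psi^*(p)-\psi^*(q)\|\lesssim2^{\ls m}\,\kappa(p,q).
\]
\end{prop}

\begin{proof}
{\em Step 1: one exponential.} Let $0<\theta\le1/4$, and let $\psi$ be a $\Lambda$-Lipschitz interior selector on $\PP_k$. We construct an interior selector on $\PP_{2^k}$ whose Lipschitz constant $\Lambda'$ satisfies
\begin{equation}\label{eq:recursion}
\Lambda'^2\le\frac{4\Lambda^2}{(1-2\theta)^2}+\frac{2^{10}}{\theta^3}.
\end{equation}

Let $p\in\PP_{2^k}$. For $0\le j\le k-1$, let $H_j(p)$ be the largest mass of a dyadic interval $\{i2^j,\dots,(i+1)2^j-1\}$.
It is nondecreasing in $j$ and $2$-Lipschitz in $p$, and $H_{k-1}(p)\ge1/2$. Define $\tilde p\in\PP_k$ by
\[
\tilde p([0,j])=\min\Big\{1,\frac{(H_j(p)-\theta)_+}{1-2\theta}\Big\}\qquad(0\le j\le k-2).
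\]
Then $\kappa(\tilde p,\tilde q)\le2\kappa(p,q)/(1-2\theta)$, and every integer $j\in\hull(\tilde p)$ satisfies
\begin{equation}\label{eq:level}
H_j(p)>\theta,\qquad\text{and either } j=0\text{ or }H_{j-1}(p)<1-\theta .
\end{equation}

For each $j$, define a vector $a^j(p)$ as follows. If $x$ is an endpoint of a dyadic interval $I$ with $2^{(j-1)_+}$ elements, set
\[
a^j(p)(x)=\min\{(p(I)-\theta/4)_+,\ p([0,x]),\ p([x,\infty))\}.
\]
All other coordinates are zero. This vector is supported in $\hull(p)$, it has at most $8/\theta$ nonzero coordinates, and each coordinate is $2$-Lipschitz in $p$.

We claim that~\eqref{eq:level} implies $\|a^j(p)\|\ge\theta/4$. If $j=0$, take for $x$ an atom of mass more than $\theta$.
If $j\ge1$, a heaviest dyadic interval with $2^j$ elements has a half $I$ with $\theta/2<p(I)<1-\theta$. More than $\theta/2$ of the mass lies strictly on one side of $I$, and we take for $x$ the endpoint of $I$ on that side. In both cases $a^j(p)(x)\ge\theta/4$.

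Let $v_j(p)=a^j(p)/\|a^j(p)\|$. If $j$ lies in both $\hull(\tilde p)$ and $\hull(\tilde q)$, then Lemma~\ref{lem:hilbert}(a) gives
\[
\|v_j(p)-v_j(q)\|^2\le\frac{16}{\theta^2}\cdot\frac{16}{\theta}\cdot4\kappa(p,q)^2 .
\]
The new selector is the mixture of the $v_j(p)$ with weights $u=\psi(\tilde p)$, and Lemma~\ref{lem:hilbert}(b) yields~\eqref{eq:recursion}.

\smallskip
{\em Step 2: iteration.} Start from the constant selector on $\PP_1$. Use $\theta_s=\frac1{4(s+1)^2}$ to pass from a selector $\psi_s$ on $\PP_{T_s}$, with Lipschitz constant $\Lambda_s$, to a selector $\psi_{s+1}$ on $\PP_{T_{s+1}}$.
The numbers $y_s=4^{-s}\Lambda_s^2$ satisfy $y_{s+1}\le(1-2\theta_s)^{-2}y_s+2^{8}4^{-s}\theta_s^{-3}$.
Since $\sum\theta_s$ and $\sum4^{-s}\theta_s^{-3}$ converge, they are bounded. Hence $\Lambda_s\lesssim2^s$.

\smallskip
{\em Step 3: a single selector.} Set $T_{-1}=0$. For $p\in\PP$ and $s\in\N$, let
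\[
b_s(p)=\min\{p([0,T_s)),\ p([T_{s-1},\infty))\},
\]
and let $p^{(s)}\in\PP_{T_s}$ be the image of $p$ under $x\mapsto\min\{x,T_s-1\}$. Both are $1$-Lipschitz in $p$.
If $b_s(p)>0$, then $\hull(p^{(s)})\subset\hull(p)$. Considering a median of $p$ shows that $\|b(p)\|\ge1/2$.
Let $\psi^*(p)$ be the mixture of the $\psi_s(p^{(s)})$ with weights $b(p)/\|b(p)\|$.
For distributions supported in $[0,m]$, only the indices $s\le\ls m+1$ have nonzero weight. By Lemma~\ref{lem:hilbert},
\[
\|\psi^*(p)-\psi^*(q)\|^2\le\Big(4(\ls m+2)+\max_{s\le\ls m+1}\Lambda_s^2\Big)\kappa(p,q)^2\lesssim4^{\ls m}\kappa(p,q)^2.\qedhere
\]
\end{proof}

\paragraph*{Optimality.}
An interior selector sends distributions with disjoint hulls to orthogonal vectors. We now show that any map which keeps such distributions apart pays the same price.

\begin{defin}
A map $\Phi$ from $\PP_M$ into a Hilbert space is {\em $\rho$-separating} if $\|\Phi(p)-\Phi(q)\|\ge\rho$ whenever $\hull(p)$ and $\hull(q)$ are disjoint.
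\end{defin}

\begin{lem}\label{lem:halving}
Let $B\ge2$ and $k\ge1$ be integers, and let $\Phi$ be $\rho$-separating on $\PP_{B^k}$. There is a map $u=(u_0,\dots,u_{k-1}):\PP_k\to[0,\infty)^k$ such that, for all $p,q\in\PP_k$:
\begin{enumerate}
\item[(i)] $u_j(p)=0$ for $j$ to the left of $\hull(p)$;
\item[(ii)] $\sum_{j\in\hull(p)}u_j(p)^2\ge(1-1/B)\rho^2/2$, and $\|u(p)\|\le\sup\|\Phi\|$;
\item[(iii)] some $p',q'\in\PP_{B^k}$ satisfy $\kappa(p',q')\le\kappa(p,q)/2$ and $\|\Phi(p')-\Phi(q')\|\ge\|u(p)-u(q)\|$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $z$ be uniform in $\{0,\dots,B^k-1\}$. For $0\le j\le k$, let $I_j(z)$ be the $B$-adic interval with $B^j$ elements that contains $z$. For $p\in\PP_k$, set
\[
p^z=\frac12\sum_{j=0}^{k-1}p(\{j\})\big(\delta_{\min I_j(z)}+\delta_{\max I_j(z)}\big),\qquad f_p(z)=\Phi(p^z).
\]
The intervals $I_j(z)$ are nested. For $x<z$, the mass $p^z([0,x])$ is therefore half the $p$-mass of a final segment of indices. For $x\ge z$, it is $1/2$ plus half the $p$-mass of an initial segment. These segments do not depend on $p$, so $\kappa(p^z,q^z)\le\kappa(p,q)/2$.

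Let $\EE_j$ be the conditional expectation given $I_j(z)$, and define
\[
u_j(p)=\|(\EE_j-\EE_{j+1})f_p\|_{L^2}.
\]
The operators $\EE_j-\EE_{j+1}$ are mutually orthogonal projections. Hence $\|u(p)\|\le\|f_p\|_{L^2}$ and $\|u(p)-u(q)\|\le\|f_p-f_q\|_{L^2}$. This proves the second part of (ii), and also (iii), with $p'=p^z$ and $q'=q^z$ for a suitable $z$.

Let $\hull(p)=[a,b]$. The function $f_p$ depends only on $I_a(z)$, which proves (i).
Let $z'$ be uniform in $I_{b+1}(z)$, given $z$. Since $\EE_0$ is the identity,
\[
\sum_{j\le b}u_j(p)^2=\|f_p-\EE_{b+1}f_p\|_{L^2}^2=\tfrac12\,\EE\|f_p(z)-f_p(z')\|^2 .
\]
With probability $1-1/B$ we have $I_b(z)\ne I_b(z')$, and then $p^z$ and $p^{z'}$ have disjoint hulls. This completes the proof of (ii).
\end{proof}

\begin{prop}\label{prop:obstruction}
Let $M\ge2$ and $\rho>0$, and let $\Phi$ be $\rho$-separating on $\PP_M$. There are $p,q\in\PP_M$ with
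\[
\kappa(p,q)\le2^{6-\ls M}\qquad\text{and}\qquad\|\Phi(p)-\Phi(q)\|\ge\rho/48 .
\]
\end{prop}

\begin{proof}
Let $k_0=2$ and $k_{s+1}=(8k_s^2)^{k_s}$. For $k\ge2$ we have $8(8k^2)^{2k}\le2^{8k^2}$, so $8k_s^2\le T_{s+4}$ by induction.

\smallskip
{\em Step 1: almost orthogonal images.} We claim that if $\Psi$ maps $\PP_{k_s}$ into the unit ball of a Hilbert space and is $\sqrt{2-2/k_s}$-separating, then some pair with $\kappa(p,q)\le2^{-s}$ has $\|\Psi(p)-\Psi(q)\|\ge1$.

For $s=0$, take $\delta_0$ and $\delta_1$. Suppose the claim holds for $s$, and let $\Psi$ be given on $\PP_{k_{s+1}}$.
Apply Lemma~\ref{lem:halving} with $k=k_s$ and $B=8k^2$, and put $\varepsilon=2/B$. The resulting map $u$ takes values in the unit ball.
Since $k_{s+1}\ge B$, the squared norm of $u(p)$ is at least $(1-1/B)^2\ge1-\varepsilon$ on $\hull(p)$, and hence at most $\varepsilon$ outside.
If $\hull(p)$ lies to the left of $\hull(q)$, then $u(q)$ vanishes on $\hull(p)$, and
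\[
\|u(p)-u(q)\|^2\ge(1-\varepsilon)+\big(\sqrt{1-\varepsilon}-\sqrt\varepsilon\big)^2\ge2-3\sqrt\varepsilon\ge2-2/k .
\]
The induction hypothesis applies to $u$, and property (iii) proves the claim for $s+1$.

\smallskip
{\em Step 2: the general case.} We may assume $\rho=1$. If $\ls M\le6$, take $\delta_0$ and $\delta_1$. Otherwise let $s=\ls M-6$, so that $M>T_{s+5}\ge2^{k_s}$.
Restrict $\Phi$ to $\PP_{2^{k_s}}$ and apply Lemma~\ref{lem:halving} with $B=2$ and $k=k_s$. From the resulting map $u$, define
\[
G_j=\Big(\sum_{i<j}u_i^2\Big)^{1/2},\qquad w_j=\min\{u_j,1\},\qquad\chi_j=(\tfrac12-G_j)_+,\qquad a_j=w_j\chi_j .
\]
By (i) and (ii), $w_j(p)=0$ to the left of $\hull(p)$ and $\chi_j(p)=0$ to its right. So $a(p)$ is supported in $\hull(p)$.
Let $j_0$ be the first index with $G_{j_0+1}(p)\ge1/4$. Then $\chi_j(p)\ge1/4$ for $j\le j_0$, and $\sum_{j\le j_0}w_j(p)^2\ge1/16$. Hence $\|a(p)\|\ge1/16$.

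Let $\eta=\|u(p)-u(q)\|$. Since $|\chi_j(p)-\chi_j(q)|\le\eta$ and $\chi_j\le1/2$,
\[
|a_j(p)-a_j(q)|\le\tfrac12|u_j(p)-u_j(q)|+\eta\,w_j(p)\mathbf 1_{\chi_j(p)>0}+\eta\,w_j(q)\mathbf 1_{\chi_j(q)>0}.
\]
Moreover $\sum_{j:\chi_j>0}w_j^2\le\frac14+1$, as one sees by setting aside the last such index. Therefore $\|a(p)-a(q)\|\le3\eta$.

The map $\Psi=a/\|a\|$ takes values in the unit sphere, is $\sqrt2$-separating, and satisfies $\|\Psi(p)-\Psi(q)\|\le48\|u(p)-u(q)\|$ by Lemma~\ref{lem:hilbert}(a). Step 1 and property (iii) finish the proof.
\end{proof}

\paragraph*{Products.}
A diagram has room for many independent copies of this obstruction, and their costs add up in squares.

\begin{prop}\label{prop:product}
Let $M\ge2$, and let $t_i,\rho_i>0$ for $1\le i\le m$. Let $\Phi$ map $(\PP_M)^m$ into a Hilbert space, with
\[
\|\Phi(\mathbf p)-\Phi(\mathbf q)\|\le\max_it_i\,\kappa(p_i,q_i).
\]
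Assume that $\Phi$ is $\rho_i$-separating in its $i$-th variable, for every $i$ and all values of the other variables. Then $\sum_i(\rho_i/t_i)^2\lesssim4^{-\ls M}$.
\end{prop}

\begin{proof}
We view $\PP_M$ as a convex body in an affine space of dimension $M-1$, where $\kappa$ comes from a norm. Derivatives are measured in the corresponding operator norm. Put $\lambda=2^{\ls M-12}$.

Let $\mathcal C$ be the set of continuous functions on $\PP_M$ that dominate $\|\mathrm d\Psi\|^2$ for some $1$-separating Hilbert-valued map $\Psi$ of class $C^1$.
It is nonempty, as a large multiple of an affine embedding is $1$-separating. It is convex, as two such maps can be combined into $(\sqrt\beta\,\Psi,\sqrt{1-\beta}\,\Psi')$.
By Proposition~\ref{prop:obstruction} and the mean value inequality, $\mathcal C$ is disjoint from the open convex set $\{g:\max g<\lambda^2\}$ of continuous functions.
The Hahn--Banach theorem separates these two sets by a nonzero measure $\pi$. This measure is positive, because the second set is closed under subtracting nonnegative functions, so we may take it to be a probability measure. By scaling, we obtain
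\begin{equation}\label{eq:poincare}
\int\|\mathrm d\Psi\|^2\,d\pi\ge\lambda^2\rho^2\qquad\text{for every $\rho$-separating $C^1$ map $\Psi$.}
\end{equation}

Now replace $\Phi$ by $\mathbf p\mapsto\EE\,\Phi((1-\varepsilon)\mathbf p+\varepsilon Y)$, where $Y$ has a smooth density with compact support in the interior of $(\PP_M)^m$.
The new map is smooth and obeys the same Lipschitz bound. For small $\varepsilon$, it is $\rho_i/2$-separating in the $i$-th variable.

At a given point, choose vectors $v_i$ of norm $1/t_i$ at which the partial derivatives $\mathrm d_i\Phi$ attain their norms. The Lipschitz bound gives $\|\sum_i\pm\,\mathrm d_i\Phi(v_i)\|\le1$ for every choice of signs.
Averaging the square over the signs yields $\sum_i\|\mathrm d_i\Phi\|^2/t_i^2\le1$.
We integrate this inequality against $\pi^{\otimes m}$ and apply~\eqref{eq:poincare} in each variable. The result is $\sum_i\lambda^2\rho_i^2/(4t_i^2)\le1$.
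\end{proof}

\section{Mapping diagrams into separable Hilbert spaces}

\paragraph*{The feature map.}
We first work with the unit grid, which will correspond to the scale $t=17$.
Let $V=\{v\in\Z^2:h(v)\ge6\}$, and let $E$ be the set of unit edges of $\Z^2$ with at least one endpoint in $V$, oriented rightwards or upwards.
For an edge $e$ from $v$ to $v'$, let $z_e$ be its midpoint and let $\partial e$ be the restriction of $\mathbf 1_{v'}-\mathbf 1_v$ to $V$. In electrical terms, the vertices near the diagonal are grounded.

Let $\tau_i(x)=(1-|x-i|)_+$. The functions $\varphi_{(i,j)}(x,y)=\tau_i(x)\tau_j(y)$ form a partition of unity on $\R^2$. The {\em histogram} of a diagram $D$ is the finitely supported vector
\[
a(D)=\Big(\sum_{z\in D}\varphi_v(z)\Big)_{v\in V}.
\]

For a finitely supported function $c:E\to\N$ and a finitely supported vector $a$ on $V$, let
\[
\|a\|_c=\min\Big\{\|\xi\|_{\ell_2(E)}:a=\sum_{e\in E}c_e\xi_e\,\partial e\Big\},
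\]
with $\|a\|_c=\infty$ if there is no such $\xi$. This is a Euclidean norm on the finite-dimensional space where it is finite.
The function $\exp(-10^4\|a-a'\|_c^2)$ is a Gaussian kernel on each coset of that space, and it vanishes between different cosets. So there are unit vectors $\Gamma_c(a)$ in a Hilbert space with
\[
\langle\Gamma_c(a),\Gamma_c(a')\rangle=\exp(-10^4\|a-a'\|_c^2).
\]

\begin{defin}\label{def:map}
Let $\psi$ be a selector. For $e\in E$, let $p_e(D)\in\PP$ be the law of $\nu_D(z_e,r)$ for $r$ uniform in $[2,3]$. We define
\[
U_c(D)=\prod_{e\in E}\psi(p_e(D))(c_e)\qquad\text{and}\qquad\Phi^\psi(D)=\big(U_c(D)\,\Gamma_c(a(D))\big)_c .
\]
\end{defin}

For all but finitely many edges, $p_e(D)=\delta_0$ and $\psi(p_e(D))=\mathbf 1_0$. Hence $U(D)$ is a finitely supported unit vector, and $\Phi^\psi(D)$ is a unit vector. By the definition of a selector,
\begin{equation}\label{eq:sandwich}
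U_c(D)>0\quad\Longrightarrow\quad\tfrac12\nu_D(z_e,2)\le c_e\le\nu_D(z_e,3)\quad\text{for all }e\in E.
\end{equation}
The left inequality will give stability, and the right one will give separation.

\begin{lem}\label{lem:stable}
Let $d=d_\infty(D,D')\le1$. For every $e\in E$, the distributions $p_e(D)$ and $p_e(D')$ are supported in $[\nu_D(z_e,1),\nu_D(z_e,4)]$ and are at Kolmogorov distance at most $d$.
Moreover, with $E(D)=\{e\in E:\nu_D(z_e,4)>0\}$,
\[
\|\Phi^\psi(D)-\Phi^\psi(D')\|^2\le\sum_{e\in E(D)}\Big(\|\psi(p_e(D))-\psi(p_e(D'))\|^2+8\cdot10^4d^2\Big).
\]
\end{lem}

\begin{proof}
Fix a matching that realizes $d$. Points within distance $3$ of $z_e$ have height more than $1$, so they are matched.
Hence $\nu_D(z_e,r)\le\nu_{D'}(z_e,r+d)$ for $r\le3$, and the same holds with $D$ and $D'$ exchanged. This proves the first assertion. In particular, both distributions equal $\delta_0$ when $e\notin E(D)$.

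The scalar product $\langle U(D),U(D')\rangle$ is the product of the numbers $\beta_e=\langle\psi(p_e(D)),\psi(p_e(D'))\rangle\in[0,1]$. Since $1-\prod\beta_e\le\sum(1-\beta_e)$,
\[
\|U(D)-U(D')\|^2\le\sum_{e\in E(D)}\|\psi(p_e(D))-\psi(p_e(D'))\|^2 .
\]

It remains to compare the histograms, to which unmatched points do not contribute. Let $z=(x,y)\in D$ be matched to $z'=(x',y')\in D'$, and put $\sigma_i(x,x')=\int_x^{x'}\mathbf 1_{[i,i+1]}$.
Give the horizontal edge starting at $(i,j)$ the flow $f_e=\sigma_i(x,x')\tau_j(y)$, and the vertical edge starting at $(i,j)$ the flow $f_e=\tau_i(x')\sigma_j(y,y')$.
From $\tau_i(x')-\tau_i(x)=\sigma_{i-1}(x,x')-\sigma_i(x,x')$ we get
\[
\big(\varphi_v(z')-\varphi_v(z)\big)_{v\in V}=\sum_{e\in E}f_e\,\partial e .
\]
Here $|f_e|\le d$, and $f_e=0$ unless $\|z-z_e\|_\infty\le2$. Summing over matched pairs gives $a(D')-a(D)=\sum_eF_e\,\partial e$ with $|F_e|\le d\,\nu_D(z_e,2)$.

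If $U_c(D)>0$, then~\eqref{eq:sandwich} gives $|F_e|\le2dc_e$, and $F_e=0$ outside $E(D)$. Thus $\|a(D)-a(D')\|_c^2\le4d^2|E(D)|$, and
\[
\|\Gamma_c(a(D))-\Gamma_c(a(D'))\|^2\le8\cdot10^4d^2|E(D)|.
\]
We conclude with Lemma~\ref{lem:hilbert}(b).
\end{proof}

\begin{lem}\label{lem:separate}
If $d_\infty(D,D')>16$, then $\|\Phi^\psi(D)-\Phi^\psi(D')\|\ge1$.
\end{lem}

\begin{proof}
It suffices to show that $\|a(D)-a(D')\|_c>1/100$ whenever $U_c(D)U_c(D')>0$. Indeed, the scalar product of the two images is then at most $\exp(-1)<1/2$.
Suppose, on the contrary, that for such a $c$ we have
\[
a(D)-a(D')=\sum_ec_e\xi_e\,\partial e\qquad\text{with all }|\xi_e|\le1/100 .
\]

We verify Hall's condition. Let $S$ be a nonempty submultiset of $D$ whose points have height more than $16$. Let $r(z)$ be the distance from $z$ to $S$, and let $S'$ consist of the points of $D'$ with $r\le14$. We claim that $|S|\le|S'|$.

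For $v\in\Z^2$, set $g(v)=1$ if $r(v)\le5$, $g(v)=1/2$ if $5<r(v)\le10$, and $g(v)=0$ otherwise. Then $g$ is supported in $V$. Let $\hat g=\sum_vg(v)\varphi_v$, so that $\hat g(z)$ is an average of values of $g$ within distance $1$ of $z$.
Let $X$ be the number of points of $D$ with $1.5<r\le8.5$; these points are not in $S$, and $\hat g\ge1/2$ on them.
Let $Y$ be the number of points of $D'$ with $6.5<r\le13.5$; these points are in $S'$, and $\hat g\le1/2$ on them.
Since $\hat g=1$ on $S$ and $\hat g=0$ on $D'\setminus S'$,
\begin{equation}\label{eq:surplus}
\langle g,a(D)-a(D')\rangle=\sum_{z\in D}\hat g(z)-\sum_{z\in D'}\hat g(z)\ge|S|-|S'|+\tfrac12(X+Y).
\end{equation}

Along an edge, $g$ is either constant or jumps by $1/2$.
If it jumps between $1$ and $1/2$, then $4.5<r(z_e)\le5.5$, and we use $c_e\le\nu_D(z_e,3)$; all points counted here are counted by $X$.
If it jumps between $1/2$ and $0$, then $9.5<r(z_e)\le10.5$, and we use $c_e\le\nu_{D'}(z_e,3)$; all points counted here are counted by $Y$.
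A point of the plane is within distance $3$ of at most $2\cdot7^2=98$ midpoints. Therefore
\[
\langle g,a(D)-a(D')\rangle=\sum_ec_e\xi_e\langle g,\partial e\rangle\le\frac1{100}\cdot\frac12\cdot98\,(X+Y).
\]
Together with~\eqref{eq:surplus}, this proves the claim.

Consider the bipartite graph joining points of $D$ and $D'$ at distance at most $14$. By Hall's theorem, it has a matching that covers the points of $D$ of height more than $16$. By symmetry, it has one that covers those of $D'$.
The Mendelsohn--Dulmage theorem~\cite{MD58} states that if a set of vertices on one side of a bipartite graph and a set on the other side are each covered by a matching, then one matching covers both. Hence $d_\infty(D,D')\le16$, a contradiction.
\end{proof}

For $t>0$, let $\Phi_t(D)=\Phi^{\psi^*}(\frac{17}tD)$, where $\psi^*$ is the selector of Proposition~\ref{prop:selector}. We define $\Phi_t^\circ$ in the same way from the selector of Lemma~\ref{lem:dyadic}.

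\begin{prop}\label{prop:map}
The map $\Phi_t$ sends $\SpD$ into the unit sphere of a separable Hilbert space, and $\|\Phi_t(D)-\Phi_t(D')\|\ge1$ whenever $d_\infty(D,D')\ge t$.
For all $N\ge1$, $L\ge t$ and $D,D'\in\SpNLD$,
\[
\|\Phi_t(D)-\Phi_t(D')\|\lesssim\frac{\sqrt n\;2^{\ls(N/n)}}{t}\,d_\infty(D,D'),\qquad n=\min\{N,(L/t)^2\}.
\]
\end{prop}

\begin{proof}
By scaling, we may take $t=17$. The lower bound is Lemma~\ref{lem:separate}. The upper bound is trivial if $d=d_\infty(D,D')>1$, because the images are unit vectors.
If $d\le1$, put $m_e=\nu_D(z_e,4)$. Lemma~\ref{lem:stable} and Proposition~\ref{prop:selector} give
\[
\|\Phi_t(D)-\Phi_t(D')\|^2\lesssim d^2\sum_{e\in E(D)}4^{\ls m_e}.
\]
Each point of $D$ is counted by a bounded number of edges, and the midpoints of the edges in $E(D)$ lie in $[-L-4,L+4]^2$. Hence $\sum_em_e\lesssim N$ and $|E(D)|\lesssim n$.

Let $x=N/n\ge1$ and $y_e=\max\{x,m_e/x\}$. Then $m_e\le y_e^2\le2^{2^{y_e}}$, so $\ls m_e\le\ls y_e+2$. Since $4^{\ls y}\lesssim y$ for $y\ge1$, we get $4^{\ls m_e}\lesssim4^{\ls x}+m_e/x$.
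Summing over $E(D)$ gives $\sum_e4^{\ls m_e}\lesssim n4^{\ls x}$, as required.

Finally, $\SpD$ is a countable union of separable spaces $\SpNLD$ on which $\Phi_t$ is continuous. So the closed span of the image is separable.
\end{proof}

\begin{rem}
The kernel can be evaluated without enumerating the functions $c$. With $\beta_e$ as in the proof of Lemma~\ref{lem:stable}, it vanishes if some $\beta_e$ is zero, and otherwise
\[
\langle\Phi^\psi(D),\Phi^\psi(D')\rangle=\Big(\prod_e\beta_e\Big)\,\EE\exp\big(-10^4\|a(D)-a(D')\|_c^2\big),
\]
where the $c_e$ are independent with laws $\psi(p_e(D))\psi(p_e(D'))/\beta_e$.
One sample requires solving a Laplacian system with conductances $c_e^2$ on $O(n)$ edges, and $\lceil\varepsilon^{-2}\rceil$ samples give a root mean square error of at most $\varepsilon$.
\end{rem}

\paragraph*{Optimal separation.}
For the converse, we draw distribution functions inside diagrams. Given $o\in\R^2$, $t>0$ and $p\in\PP_M$, consider the multiset of $M-1$ points
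\[
D_{o,t}(p)=\big\{o+(t\,p([0,x]),0):x=0,\dots,M-2\big\}.
\]
It lies on the horizontal segment of length $t$ with left endpoint $o$. For $t\le L/4$, we use the left endpoints
\[
O_t=\big\{(-L+2it,\ L-(2j+1)t):0\le i,j<\lfloor L/(4t)\rfloor\big\}.
\]
The corresponding segments lie in $[-L,-L/2]\times[L/2,L]$. They are at distance at least $t$ from each other and from the diagonal.

\begin{lem}\label{lem:segments}
Let $N\ge1$, $0<t\le L/4$ and $n=\min\{N,(L/t)^2\}$. There are integers $m\ge n/64$ and $M\ge\max\{2,N/n\}$ and a map $\iota:(\PP_M)^m\to\SpNLD$ such that
\[
d_\infty(\iota(\mathbf p),\iota(\mathbf q))\le t\max_i\kappa(p_i,q_i),
\]
and $d_\infty(\iota(\mathbf p),\iota(\mathbf q))\ge t$ whenever $p_i$ and $q_i$ have disjoint hulls for some $i$.
\end{lem}

\begin{proof}
Take $m=\min\{N,|O_t|\}$ and $M=\lfloor N/m\rfloor+1$, and note that $n/64\le m\le n$. Choose distinct $o_1,\dots,o_m\in O_t$, and let $\iota(\mathbf p)$ be the union of the $D_{o_i,t}(p_i)$.
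Matching points with the same indices $(i,x)$ gives the upper bound.

Suppose that $p_i$ is supported in $[0,y]$ and $q_i$ in $[y+1,M-1]$ for an integer $y$. Then $\iota(\mathbf q)$ has at least $y+1$ points at $o_i$, while $\iota(\mathbf p)$ has at most $y$ points at distance less than $t$ from $o_i$.
Since $h(o_i)\ge t$, the two diagrams are at distance at least $t$.
\end{proof}

Our first main result follows.

\begin{thm}\label{thm:main}
For all $N\ge1$ and $0<t\le L/4$,
\[
\rho_N^L(t)\asymp\frac{t}{\sqrt n\;2^{\ls(N/n)}},\qquad\text{where }n=\min\{N,(L/t)^2\}.
\]
This order is attained by a multiple of $\Phi_t$.
\end{thm}

\begin{proof}
Dividing $\Phi_t$ by the Lipschitz bound of Proposition~\ref{prop:map} gives a stable map with the stated separation.
Conversely, let $\Phi$ be stable with $\rho=\sep_t(\Phi)>0$. By Lemma~\ref{lem:segments}, Proposition~\ref{prop:product} applies to $\Phi\circ\iota$ with $t_i=t$ and $\rho_i=\rho$. It gives $n(\rho/t)^2\lesssim4^{-\ls(N/n)}$.
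\end{proof}

The dependence on the cardinality cannot be removed by weakening stability to uniform continuity.

\begin{cor}\label{cor:uniform}
Every uniformly continuous map $\Phi$ from $(\SpLD,d_\infty)$ into a Hilbert space satisfies
\[
\inf\{\|\Phi(D)-\Phi(D')\|:d_\infty(D,D')\ge L/4\}=0.
\]
In particular, $\SpLD$ has no uniform embedding into a Hilbert space.
\end{cor}

\begin{proof}
Suppose the infimum is $\rho>0$. Let $t=L/4$, and let $o$ be the point of $O_t$. For every $M\ge2$, the map $p\mapsto\Phi(D_{o,t}(p))$ is $\rho$-separating on $\PP_M$, by the proof of Lemma~\ref{lem:segments}.
Proposition~\ref{prop:obstruction} gives two diagrams at distance at most $t\,2^{6-\ls M}$ whose images are at least $\rho/48$ apart. For large $M$, this contradicts uniform continuity.
\end{proof}

\paragraph*{H\"older lower bounds.}
We now ask for one map that works at all scales. We take $L=1$, since the general case follows by scaling.

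\begin{thm}\label{thm:holder}
For $\alpha>1$ and $N\ge2$, let $A_N(\alpha)$ be the supremum of the constants $A$ for which some map $\Phi$ from $\SpD_N^1$ into a Hilbert space satisfies
\[
A\,d_\infty(D,D')^\alpha\le\|\Phi(D)-\Phi(D')\|\le d_\infty(D,D')\qquad\text{for all }D,D'\in\SpD_N^1 .
\]
Then
\[
A_N(\alpha)\asymp_\alpha
\begin{cases}
N^{\alpha/2-1}&\text{if }1<\alpha<2,\\
(\log N)^{-1/2}&\text{if }\alpha=2,\\
2^{-\ls N}&\text{if }\alpha>2.
\end{cases}
\]
\end{thm}

\begin{proof}
Write $d=d_\infty(D,D')\le1$ and $t_j=2^{-j}$, and consider
\[
\Phi=\big(t_j^\alpha\,\Phi_{t_j}\big)_{j\ge1}.
\]
Choosing $j$ with $t_j\le d\le2t_j$ shows that $\|\Phi(D)-\Phi(D')\|\ge(d/2)^\alpha$. By Proposition~\ref{prop:map}, the squared Lipschitz constant of $\Phi$ on $\SpD_N^1$ is at most a constant times
\begin{equation}\label{eq:sum}
\sum_{j\ge1}4^{j(1-\alpha)}\,n_j\,4^{\ls(N/n_j)},\qquad n_j=\min\{N,4^j\}.
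\end{equation}
In the other direction, we always have $A_N(\alpha)\le t^{-\alpha}\rho_N^1(t)$.

\begin{itemize}
\item Case $\alpha>2$. The sum~\eqref{eq:sum} is $\lesssim_\alpha4^{\ls N}$. The converse is Theorem~\ref{thm:main} with $t=1/4$, since then $n\le16$ and $\ls(N/n)\ge\ls N-O(1)$.

\item Case $1<\alpha<2$. The terms of~\eqref{eq:sum} with $4^j\ge N$ form a geometric series with sum $\lesssim_\alpha N^{2-\alpha}$.
The other terms equal $N^{2-\alpha}x_j^{\alpha-2}4^{\ls x_j}$ with $x_j=N4^{-j}>1$, and their sum is also $\lesssim_\alpha N^{2-\alpha}$.
The converse is Theorem~\ref{thm:main} with $t=1/(4\sqrt N)$.

\item Case $\alpha=2$, construction. The terms of~\eqref{eq:sum} with $4^j\ge N$ have a bounded sum. For the $O(\log N)$ other indices, we replace $\Phi_{t_j}$ by $\Phi_{t_j}^\circ$, which has the same lower bound by Lemma~\ref{lem:separate}.
Let $r_j=t_j/17$ be the mesh of the rescaled grid. We claim that
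\[
t_j^4\,\|\Phi_{t_j}^\circ(D)-\Phi_{t_j}^\circ(D')\|^2\lesssim d^2\int_{[-2,2]^2}\Big(1+\log\frac{1+\nu_D(z,8r_j)}{1+\nu_D(z,r_j/2)}\Big)\,dz .
\]
This is trivial if $d>r_j$. Otherwise, Lemmas~\ref{lem:stable} and~\ref{lem:dyadic} bound the left side by a constant times
\[
d^2r_j^2\sum_e\Big(1+\log\frac{1+\nu_D(z_e,4r_j)}{1+\nu_D(z_e,r_j)}\Big),
\]
where the $z_e$ are midpoints of the rescaled grid within distance $4r_j$ of $[-1,1]^2$.
The term of $e$ is at most the integrand at every point of the square of side $r_j$ centered at $z_e$. These squares lie in $[-2,2]^2$ and cover almost every point at most twice, which proves the claim.
Since $r_j/2=8r_{j+4}$, the logarithms telescope, and their sum over $j$ is at most $4\log(1+N)$. The squared Lipschitz constant is therefore $\lesssim\log N$.

\item Case $\alpha=2$, converse. Let $J=\lfloor\frac15\log_2N\rfloor$. We may assume $J\ge2$, since $A_N(2)\le1$.
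For $2\le j\le J$ and each of the $4^{j-2}$ points $o\in O_{t_j}$, take a variable $p\in\PP_2$ and the single point $D_{o,t_j}(p)$ with multiplicity $w_j=32^{J-j}$. The union has at most $32^J\le N$ points.

Fix $o\in O_{t_j}$. The open ball of radius $t_j$ around $o$ meets no other segment of level $j$. It meets no segment of a level $i<j$, because the ordinates differ by an odd multiple of $t_j$.
For $i>j$, it meets at most $(2^{i-j}+2)^2\le4^{i-j+1}$ segments of level $i$, and these carry at most $\sum_{i>j}4^{i-j+1}w_i\le\frac47w_j$ points in total.
Hence moving the $w_j$ points of this segment from its left endpoint to its right endpoint changes the diagram by at least $t_j$, whatever the other variables are.

Given a map satisfying the required inequalities with constant $A>0$, we apply Proposition~\ref{prop:product} with $M=2$, using the weight $t_j$ and the separation $At_j^2$ for the variables of level $j$. We get $\sum_{j=2}^J4^{j-2}A^2t_j^2\lesssim1$, that is, $A^2(J-1)\lesssim1$.\qedhere
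\end{itemize}
\end{proof}

\section{Mapping diagrams into finite-dimensional Hilbert spaces}

No bi-Lipschitz map from $\SpNLD$ into $\R^k$ exists~\cite{CB}. At a fixed resolution, however, few coordinates suffice to reach the optimal order of separation.
We use two classical results. By the Johnson--Lindenstrauss lemma~\cite{JL84}, a set of $K\ge2$ points in a Hilbert space has a $1$-Lipschitz map into $\R^k$, with $k\lesssim\log K$, that shrinks no distance by more than a factor $2$.
By Kirszbraun's theorem~\cite{Kir34}, this map has a $1$-Lipschitz extension to the whole Hilbert space.

\begin{thm}\label{thm:dim}
Let $N\ge1$, $0<t\le L/4$, $n=\min\{N,(L/t)^2\}$ and $\rho=\rho_N^L(t)$.
\begin{enumerate}
\item[(a)] There is a stable map $\Phi:\SpNLD\to\R^k$ with $\sep_t(\Phi)\ge\rho/8$ and $k\lesssim(L/\rho)^2\log(1+N)$.
\item[(b)] If a stable map $\Phi:\SpNLD\to\R^k$ has $\sep_t(\Phi)\ge r>0$, then
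\[
k\gtrsim\frac{n\log(1+N/n)}{\log(1+2t/r)} .
\]
\end{enumerate}
In particular, for fixed $L/t$ and $N\to\infty$, the least dimension in which separation $\rho/8$ is possible lies between constant multiples of $\log N/\ls N$ and $4^{\ls N}\log N$.
\end{thm}

\begin{proof}
(a) Let $\Psi$ be a stable Hilbert-valued map with $\sep_t(\Psi)\ge\rho/2$, and let $\varepsilon=\rho/24$.
Given $D\in\SpNLD$, round all coordinates down to $-L+\varepsilon\Z$ and delete the points that land on the diagonal.
The result $\bar D$ lies in $\SpNLD$ and satisfies $d_\infty(D,\bar D)\le\varepsilon$. There are at most $(N+1)^{(2L/\varepsilon+1)^2}$ rounded diagrams.

Apply the two results above to the images of the rounded diagrams under $\Psi$, and let $R$ be the resulting $1$-Lipschitz map into $\R^k$. The bound on $k$ holds because $\rho\le t\le L$.
The map $\Phi=R\circ\Psi$ is stable, and $d_\infty(D,D')\ge t$ implies
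\[
\|\Phi(D)-\Phi(D')\|\ge\tfrac12\|\Psi(\bar D)-\Psi(\bar D')\|-2\varepsilon\ge\tfrac12(\rho/2-2\varepsilon)-2\varepsilon=\rho/8 .
\]

(b) The map $\iota$ of Lemma~\ref{lem:segments} sends the tuples of Dirac masses to $M^m$ diagrams at mutual distance exactly $t$.
Their images under $\Phi$ are $r$-separated and lie in a ball of radius $t$. Comparing volumes gives $M^m\le(1+2t/r)^k$, and $m\log M\gtrsim n\log(1+N/n)$.

The last assertion follows by inserting the value of $\rho$ from Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusion}

We determined, up to absolute constants, how far apart a bottleneck-stable feature map can keep persistence diagrams, in terms of their cardinality, their range and the resolution.
The cardinality has a polynomial cost only until it reaches the number $(L/t)^2$ of cells visible at that resolution. Beyond that point, the additional cost is $2^{\ls(Nt^2/L^2)}$, and no feature map avoids it.
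The polynomial loss of the usual vectorizations at a fixed resolution is thus a property of those maps, and is not imposed by Hilbert spaces.

We made no attempt to optimize the absolute constants, and we have not tested the kernel numerically.
Our lower bounds on the Hilbert distance concern the bottleneck distance only, and Theorem~\ref{thm:dim} leaves a polynomial gap in the dependence of the dimension on $L/t$.

\end{document}
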